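# Surjectivity Results for Maximal Monotone Operators beyond Type (D)

Claude

*Autonomous unpublished manuscript*

Let $S,T$ be arbitrary maximal monotone operators on a real Banach space $X$. We prove that every point of $X\times X^*$ is a norm limit of sums of bounded sequences from the graphs of $S$ and $-T$ if and only if two conditions hold: a condition on the domains of the Fitzpatrick functions, and a joint negative infimum condition. Neither operator has to be of type (D). If $X$ has the Radon–Nikodým property, the same conditions hold if and only if the sum of the two graphs itself has $\sigma$-porous complement. This equivalence fails in every other space. We also add criteria involving only the graphs to the duality theorem of Rocco and Martínez-Legaz, and extend its duality criterion to pairs satisfying the joint condition and a qualification condition on the domains.

*Keywords:* Monotone operator, type (D), Fitzpatrick function, surjectivity, Radon–Nikodým property, porosity

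*2020 Mathematics Subject Classification:* 47H05, 46B22, 47N10

## 1. Introduction

To a maximal monotone operator $T:X\rightrightarrows X^*$ on a Banach space, with graph $\mathcal G(T)$, Fitzpatrick [7] associated the function
$$\varphi_T(x,x^*)=\sup_{(y,y^*)\in\mathcal G(T)}\{\langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle\}.$$
It is the least member of the family $\mathcal H_T$ of lower semicontinuous convex functions that majorize the duality product and agree with it on $\mathcal G(T)$. Every member exceeds the duality product strictly outside $\mathcal G(T)$.

These functions turn monotone inclusions into problems of Fenchel duality. In reflexive spaces, Martínez-Legaz [14] used them to generalize Rockafellar's surjectivity theorem [19]. In the same setting, Zălinescu [29] and Yao [27] described the relative interior of $\mathcal G(S)+\mathcal G(-T)$, and Boţ and Grad [4] gave closedness conditions for surjectivity.

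Rocco and Martínez-Legaz [18] passed to arbitrary Banach spaces. Write $\varrho_1(y,y^*)=(-y,y^*)$, and let $\widetilde S,\widetilde T$ be Gossez's extensions [8] to the bidual. For $S$ and $T$ of type (D), their main theorem [18, Theorem 3.2] characterizes the points $\omega\in X\times X^*$ of $\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$ by the existence of Fenchel functionals. It is sufficient that, for some $h\in\mathcal H_S$ and $k\in\mathcal H_T$,
$$\bigcup_{\lambda>0}\lambda[\operatorname{dom}h-\varrho_1(\operatorname{dom}k)-\omega]\quad\text{is a closed subspace.}\tag{1}$$
In particular, $X\times X^*\subseteq\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$ whenever
$$\operatorname{dom}\varphi_S-\varrho_1(\operatorname{dom}\varphi_T)=X\times X^*.\tag{2}$$
Here both operators must be of type (D), condition (2) is only shown to be sufficient, and the solutions lie in the bidual. The range and approximation theorems in [13, 21, 24, 25] also concern type (D), under its various equivalent names. Outside this class even the sum theorem can fail [3, 26].

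We improve the theorem in three directions.

First, we remove type (D). For arbitrary maximal monotone $S,T$, every point of $X\times X^*$ is a norm limit of sums of bounded sequences from $\mathcal G(S)$ and $\mathcal G(-T)$ *if and only if* (2) holds and
$$\inf_{(s,s^*)\in\mathcal G(S)}\langle x^{**}-s,x^*-s^*\rangle+\inf_{(t,t^*)\in\mathcal G(T)}\langle y^{**}-t,y^*-t^*\rangle\le0\tag{3}$$
for all $x^*,y^*\in X^*$ and all $x^{**},y^{**}\in X^{**}$ with $x^{**}+y^{**}\in X$. Theorem 3.9 proves this in a local form. For operators of type (D), condition (3) is automatic and the approximation property is equivalent to the conclusion of [18].

Second, we obtain solutions in $X$. If $X$ has the Radon–Nikodým property, then (2) and (3) hold if and only if $\mathcal G(S)+\mathcal G(-T)$ has $\sigma$-porous complement. This characterizes the property (Corollaries 4.4 and 4.5).

Third, we sharpen the pointwise criterion (Theorem 3.4). The slope condition of [18] involves convex representations on convex hulls of the graphs. At points of the closed convex hull of $\mathcal G(S)+\mathcal G(-T)$, a local inequality on the graphs themselves is enough. This holds for all pairs of type (D), and also for pairs satisfying a local form of (3) and a qualification condition on the domains.

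Several ideas come from earlier work. Slope criteria for one operator are the regularity property of Verona and Verona [23], established for type (D) in [24]. Lemmas 3.1 and 3.2 localize the duality and iteration scheme of [11, 24]. Section 4 uses the cone argument of Preiss and Zajíček [16], slicing in the manner of Kenderov [10], and Stegall's variational principle [22]. For subdifferentials, generic solvability is classical [5, 22], and porosity in variational principles is studied in [1, 6].

Section 2 fixes notation and proves some estimates. Section 3 treats the sum of the graphs in general Banach spaces, and Section 4 deals with exact solutions. Section 5 applies the results to the range of $S+T$.

## 2. Notation and preliminary results

Throughout, $X\subseteq X^{**}$ is a real Banach space and $S,T:X\rightrightarrows X^*$ are maximal monotone. We write $D(S)$ and $R(S)$ for domain and range, $J$ for the duality mapping, $B_X$ for the closed unit ball, $p_1$ for the first projection, and $\operatorname{int}_A$ for the interior relative to $A$.

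Let $Z=X\times X^*$ and $Z^*=X^{**}\times X^*$, with Euclidean product norms. On $Z^*$ put
$$\pi(x^{**},x^*)=\langle x^{**},x^*\rangle,\qquad[(x^{**},x^*),(y^{**},y^*)]=\langle x^{**},y^*\rangle+\langle y^{**},x^*\rangle.$$
The bracket identifies $Z^*$ isometrically with the dual of $Z$, and we compute conjugates with respect to it. Define
$$e_S(a)=\sup_{s\in\mathcal G(S)}\{-\pi(a-s)\}\qquad(a\in Z^*).$$
Then $e_S=\varphi_S-\pi$ on $Z$, and $\mathcal G(\widetilde S)=\{e_S\le0\}$. The operator $S$ is of type (NI) if $e_S\ge0$ on $Z^*$. By [12], this is equivalent to type (D).

**Definition 2.1.** The pair $(S,T)$ is *jointly* (NI) *at* $\omega\in Z$ if
$$e_S(x^{**},x^*)+e_T(y^{**},y^*)\ge0\quad\text{whenever }(x^{**}+y^{**},x^*-y^*)=\omega.$$

Thus (3) says that the pair is jointly (NI) at every point of $Z$. We use three known results.

**Theorem 2.2** ([21]; see also [25, Lemma 3.1]). *Let $F$ be maximal monotone of type* (NI) *on a Banach space $V$. For every $(v,v^*)\in V\times V^*$,*
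$$\inf_{(s,s^*)\in\mathcal G(F)}\left\{\tfrac12\|s-v\|^2+\tfrac12\|s^*-v^*\|^2+\langle s-v,s^*-v^*\rangle\right\}=0.$$

**Theorem 2.3** (Attouch–Brézis; [20, Section 15]). *Let $f,g$ be proper lower semicontinuous convex functions on a Banach space. If $\bigcup_{\lambda>0}\lambda[\operatorname{dom}f-\operatorname{dom}g]$ is a closed subspace, then $\inf(f+g)=\max_\xi\{-f^*(\xi)-g^*(-\xi)\}$.*

**Lemma 2.4** (Robinson [17]). *Let $A$ be a closed affine subspace of a Banach space, $V$ a Banach space, and $f:A\times V\to\mathbb R\cup\{+\infty\}$ lower semicontinuous and convex. Put*
$$Q_n=\{a\in A: f(a,v)\le n\text{ for some }v\in nB_V\},\qquad Q=\bigcup_nQ_n.$$
*Then $\operatorname{int}_A\operatorname{cl}Q_n=\operatorname{int}_AQ_n$. If $\bigcup_{\lambda>0}\lambda(Q-a)=A-a$, then $a\in\operatorname{int}_AQ_n$ for some $n$.*

The first assertion is [17, Lemma 1]. The second follows from it by Baire's theorem and convexity.

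We now introduce coordinates adapted to the sum of the graphs. To $a=(x^{**},x^*)$ and $b=(y^{**},y^*)$ associate
$$\omega=(x^{**}+y^{**},x^*-y^*),\qquad\zeta=(x^{**},y^*).$$
This is a linear automorphism of $Z^*\times Z^*$ that maps $Z\times Z$ onto itself, and $[\omega,\zeta]=\pi(a)+\pi(b)$. Let $M\subseteq Z\times Z$ be the image of $\mathcal G(S)\times\mathcal G(T)$. Set
$$e(\omega,\zeta)=e_S(a)+e_T(b)=\sup_{(\omega',\zeta')\in M}\{-[\omega-\omega',\zeta-\zeta']\},\qquad\Phi(\omega,\zeta)=e(\omega,\zeta)+[\omega,\zeta].$$
Then $\Phi$ is a supremum of continuous affine functions. The pair is jointly (NI) at $\omega$ exactly when $e(\omega,\cdot)\ge0$ on $Z^*$.

For $h\in\mathcal H_S$ and $k\in\mathcal H_T$, define $H(\omega,\zeta)=h(a)+k(b)$ on $Z\times Z$. The choice $h=\varphi_S$, $k=\varphi_T$ gives the restriction of $\Phi$. With respect to the pairing $[\omega',\zeta]+[\omega,\zeta']$, polarization gives $H^*(\omega,\zeta)=h^*(a)+k^*(b)$. Since $H=[\cdot,\cdot]$ on $M$ and the Fitzpatrick functions are minimal,
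$$H\ge\Phi\ \text{ on }Z\times Z,\qquad H^*\ge\Phi\ \text{ on }Z^*\times Z^*.\tag{4}$$

We shall compare the sets
$$\Sigma=\mathcal G(S)+\mathcal G(-T),\qquad\widetilde\Sigma=(\mathcal G(\widetilde S)+\mathcal G(-\widetilde T))\cap Z,\qquad\Delta_{h,k}=\operatorname{dom}h-\varrho_1(\operatorname{dom}k),$$
and we write $\Delta=\Delta_{\varphi_S,\varphi_T}$. The sets $\Sigma$ and $\Delta_{h,k}$ are the projections of $M$ and $\operatorname{dom}H$ on the first factor, so $\Sigma\subseteq\Delta_{h,k}\subseteq\Delta$.

Let $\Sigma_b$ be the set of $\omega\in Z$ for which there are $(\omega_n,\zeta_n)\in M$ with $\omega_n\to\omega$ in norm and $(\zeta_n)$ bounded. Equivalently, $\omega=\lim(x_n+y_n,x_n^*-y_n^*)$ for bounded sequences $(x_n,x_n^*)\in\mathcal G(S)$ and $(y_n,y_n^*)\in\mathcal G(T)$.

Finally, let $L_0$ be the closed affine hull of $D(S)+D(T)$, and put $Y=L_0-L_0$ and $L=L_0\times X^*$. For $\zeta=(x,y^*)\in Z$ let
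$$|\zeta|=\sup\{[u,\zeta]:u\in Y\times X^*,\ \|u\|\le1\}=(\|x\|^2+\|y^*|_Y\|^2)^{1/2}.$$
If $\omega\in L$, then $e(\omega,\zeta)$ depends on $y^*$ only through $y^*|_Y$. By the Hahn–Banach theorem, we can therefore *reduce* $\zeta$, that is, change $y^*$ so that $\|\zeta\|=|\zeta|$ without changing $e(\omega,\zeta)$.

**Lemma 2.5.**

(a) *On $Z\times Z$, the function $e$ is nonnegative and vanishes exactly on $M$. Moreover,*
$$[\omega-\omega',\zeta-\zeta']\ge-2e(\omega,\zeta)-2e(\omega',\zeta').\tag{5}$$

(b) *Let $\omega_n\to\omega$ in $Z$ and $x_n\to x$ in $X$, with $(y_n^*)$ bounded and $e(\omega_n,(x_n,y_n^*))\to0$. Then $(\omega,(x,y^*))\in M$ for every weak$^*$ cluster point $y^*$ of $(y_n^*)$.*

(c) *If the pair is jointly* (NI) *at $\omega$ and $e(\omega,\zeta)<+\infty$ for some $\zeta\in Z^*$, then $\omega\in\operatorname{cl}\operatorname{conv}\Sigma$.*

(d) $\Delta\subseteq L$.

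(e) *The pair is jointly* (NI) *at every point of $\Sigma_b$.*

**Proof.** (a) The first statement follows from the maximality of $S$ and $T$. By convexity of $\Phi$, the value of $e$ at the midpoint of the two points is at most
$$\tfrac12e(\omega,\zeta)+\tfrac12e(\omega',\zeta')+\tfrac14[\omega-\omega',\zeta-\zeta'].$$
That value is nonnegative, which gives (5).

(b) For each $(\omega',\zeta')\in M$, pass to the limit in $-[\omega_n-\omega',\zeta_n-\zeta']\le e(\omega_n,\zeta_n)$, where $\zeta_n=(x_n,y_n^*)$. Then apply (a).

(c) Otherwise some $\eta\in Z^*$ satisfies $[\omega-\omega',\eta]\ge1$ for all $\omega'\in\Sigma$. Then $e(\omega,\zeta+t\eta)\le e(\omega,\zeta)-t<0$ for large $t$, a contradiction.

(d) Let $e_S(x,x^*)<+\infty$ with $x\in X$. If $\langle x-s,u^*\rangle\ge1$ for all $s\in D(S)$, then $e_S(x,x^*+tu^*)<0$ for large $t$, which is impossible. Hence $p_1\operatorname{dom}\varphi_S\subseteq\operatorname{cl}\operatorname{conv}D(S)$, as in [2]. The same holds for $T$.

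(e) For $\zeta\in Z^*$, we have $e(\omega,\zeta)\ge-[\omega-\omega_n,\zeta-\zeta_n]\to0$. $\square$

**Lemma 2.6.**

(a) *Let $w\in\operatorname{int}_{L_0}p_1\Delta$. There are $r,n>0$ such that each $v\in rB_Y$ admits $u_v^*\in nB_{X^*}$ with $(w+v,u_v^*)\in\Delta$. Furthermore, for all $u^*\in X^*$ and $(x,y^*)\in Z$,*
$$r\|y^*|_Y\|\le(r+2)n+(\|x\|+n)(\|u^*\|+n)+2e((w,u^*),(x,y^*)).\tag{6}$$

(b) *Let $\omega_0\in\operatorname{int}_L\Delta$. Then $|\zeta|$ is bounded on $\{(\omega,\zeta)\in M:\|\omega-\omega_0\|<r\}$ for some $r>0$.*

**Proof.** (a) Apply Lemma 2.4 to $\Phi$, with $A=L_0$ and $V=X^*\times Z$. After enlarging $n$, we obtain for each $v\in rB_Y$ elements $u_v^*$ and $\zeta_v=(x_v,y_v^*)$, of norm at most $n$, with $e((w+v,u_v^*),\zeta_v)\le n$. By (5),
$$\langle v,y^*-y_v^*\rangle\le\langle x-x_v,u^*-u_v^*\rangle+2n+2e((w,u^*),(x,y^*)).$$
Taking the supremum over $v$ gives (6).

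(b) Similarly, there are $r,n>0$ such that each $\omega'\in L$ with $\|\omega'-\omega_0\|\le2r$ admits $\zeta'\in nB_Z$ with $e(\omega',\zeta')\le n$. Let $(\omega,\zeta)\in M$ with $\|\omega-\omega_0\|<r$. Take $\omega'=\omega+u$, where $u\in Y\times X^*$ and $\|u\|\le r$. Then (5) gives $[u,\zeta]\le(r+2)n$. $\square$

## 3. The sum of the graphs

The first two lemmas produce points of $M$ without assuming type (D). The component $w$ is kept fixed. This forces the first component of the dual variable to equal $w$, so that only the joint condition is needed.

**Lemma 3.1.** *Let $\omega=(w,v^*)\in\operatorname{cl}\Delta$ with $w\in\operatorname{int}_{L_0}p_1\Delta$, and let $\rho>0$. Suppose that the pair is jointly* (NI) *on $\{w\}\times(v^*+\rho B_{X^*})$. Then, for every $x_0\in X$,*
$$\inf_{\|u^*\|\le\rho,\ (x,y^*)\in Z}\Big\{e((w,v^*+u^*),(x,y^*))+\big(\rho\|x-x_0\|+\langle x-x_0,u^*\rangle\big)\Big\}=0,$$
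*and both summands are nonnegative.*

**Proof.** Nonnegativity is clear. For $\omega'=\omega+(0,u^*)$ with $\|u^*\|\le\rho$, and for $\zeta'=(x,y^*)\in Z$, let
$$\Gamma(\omega',\zeta')=\rho\|x-x_0\|-\langle x_0,u^*\rangle-[\omega,\zeta'].$$
Let $\Gamma=+\infty$ elsewhere on $Z\times Z$. The infimum in the statement is $\inf(\Phi+\Gamma)$.

We check the hypothesis of Theorem 2.3. Take $r,n,u_v^*$ from Lemma 2.6(a), and choose $t\in(0,1)$ with $t(n+\|v^*\|)\le\rho/4$. Choose $\omega_0\in\Delta$ with $\|\omega_0-\omega\|\le\min\{tr/2,\rho/4\}$. For $v\in rB_Y$, the points $(1-t)\omega_0+t(w+v,u_v^*)$ lie in $\Delta$. Their first components cover $w+(tr/2)B_Y$, and their second components are within $\rho/2$ of $v^*$. Hence $\operatorname{dom}\Phi-\operatorname{dom}\Gamma$ is a neighbourhood of $0$ in $(Y\times X^*)\times Z$. By Lemma 2.5(d), it is contained in that subspace.

It therefore suffices to show that $\Phi^*(\omega_1,\zeta_1)+\Gamma^*(-\omega_1,-\zeta_1)\ge0$ on $Z^*\times Z^*$. Write $\zeta_1=(x_1^{**},y_1^*)$. The second term is finite only if $\omega_1=\omega+(0,u_1^*)$ with $\|u_1^*\|\le\rho$. In that case it equals
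$$\rho\|x_1^{**}-x_0\|-\langle x_0,u_1^*\rangle-[\omega,\zeta_1].$$
By (4) and the joint condition at $\omega_1$, the first term is at least $[\omega_1,\zeta_1]=[\omega,\zeta_1]+\langle x_1^{**},u_1^*\rangle$. The sum is thus at least $\rho\|x_1^{**}-x_0\|+\langle x_1^{**}-x_0,u_1^*\rangle\ge0$. $\square$

**Lemma 3.2.** *Let $w\in\operatorname{int}_{L_0}p_1\Delta$, $\rho,\varepsilon>0$ and $(x_0,y_0^*)\in Z$. Suppose that the pair is jointly* (NI) *on $\{w\}\times(v_0^*+\rho B_{X^*})$ and that $e((w,v_0^*),(x_0,y_0^*))\le\varepsilon$. Then there is $((w,v^*),(x,y^*))\in M$ with*
$$\|v^*-v_0^*\|\le\rho,\qquad\|x-x_0\|\le12\varepsilon/\rho.$$

**Proof.** Put $\rho_n=2^{-n-1}\rho$ and $\varepsilon_n=4^{-n}\varepsilon$. Suppose that
$$\|v_n^*-v_0^*\|\le\rho-2\rho_n,\qquad e((w,v_n^*),(x_n,y_n^*))\le\varepsilon_n.$$
Then $(w,v_n^*)\in\Delta$. Lemma 3.1 gives $v_{n+1}^*\in v_n^*+\rho_nB_{X^*}$ and $(x_{n+1},y_{n+1}^*)\in Z$ satisfying the same two inequalities with index $n+1$, together with
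$$\rho_n\|x_{n+1}-x_n\|+\langle x_{n+1}-x_n,v_{n+1}^*-v_n^*\rangle\le\varepsilon_{n+1}.$$
By (5), the duality product here is at least $-2\varepsilon_n-2\varepsilon_{n+1}$. Consequently
$$\|x_{n+1}-x_n\|\le3\varepsilon_n/\rho_n=6\cdot2^{-n}\varepsilon/\rho.$$
So $(x_n)$ and $(v_n^*)$ converge in norm, and their limits satisfy the required estimates. After reduction, $(y_n^*)$ is bounded by (6). Lemma 2.5(b) completes the proof. $\square$

For $\omega\in Z$, let $\ell(\omega)\in[0,+\infty]$ be the infimum of the numbers $c\ge0$ for which there is $r>0$ such that
$$[\omega-\omega',\zeta']\le c\|\omega-\omega'\|\quad\text{for all }(\omega',\zeta')\in M\text{ with }\|\omega'-\omega\|<r.\tag{7}$$

**Lemma 3.3.** *Let $S,T$ be of type* (D) *and let $\omega\in\operatorname{cl}\Delta$. There are $(\omega_n,\zeta_n)\in M$ with $\omega_n\to\omega$ and $\limsup\|\zeta_n\|\le\ell(\omega)$.*

**Proof.** Define an operator $F$ on $X\times X$ by letting $(v^*,y^*)\in F(x,v)$ when $((v,v^*),(x,y^*))\in M$. The function $e_F$ is $e$ with its variables rearranged. Hence $F$ is maximal monotone of type (NI).

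Write $\omega=(w,w^*)$. For $\lambda>0$, apply Theorem 2.2 at $((0,w),(w^*,0))$, using the norm $(\lambda\|x\|^2+\lambda^{-1}\|v\|^2)^{1/2}$. We obtain $(\omega_\lambda,\zeta_\lambda)\in M$ with
$$\frac1{2\lambda}\|\omega_\lambda-\omega\|^2+\frac\lambda2\|\zeta_\lambda\|^2\le[\omega-\omega_\lambda,\zeta_\lambda]+\frac{\lambda^3}2.\tag{8}$$

Let $\omega_0\in\Delta$, and choose $\zeta_0\in Z$ with $e_0=e(\omega_0,\zeta_0)<+\infty$. Then
$$[\omega_0-\omega_\lambda,\zeta_\lambda]\le e_0+\|\zeta_0\|\|\omega_0-\omega_\lambda\|,\qquad[\omega-\omega_0,\zeta_\lambda]\le\frac1{2\lambda}\|\omega-\omega_0\|^2+\frac\lambda2\|\zeta_\lambda\|^2.$$
Inserting these estimates in (8) gives
$$\|\omega_\lambda-\omega\|^2\le\|\omega_0-\omega\|^2+2\lambda\big(e_0+\|\zeta_0\|\|\omega_0-\omega_\lambda\|\big)+\lambda^4.$$
Thus $\omega_\lambda$ stays bounded as $\lambda\downarrow0$, and $\limsup\|\omega_\lambda-\omega\|\le\|\omega_0-\omega\|$. Since $\omega_0\in\Delta$ was arbitrary, $\omega_\lambda\to\omega$.

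If $c>\ell(\omega)$, then for small $\lambda$,
$$[\omega-\omega_\lambda,\zeta_\lambda]\le c\|\omega-\omega_\lambda\|\le\frac1{2\lambda}\|\omega-\omega_\lambda\|^2+\frac\lambda2c^2.$$
By (8), $\|\zeta_\lambda\|^2\le c^2+\lambda^2$. Take $\lambda=1/n$. $\square$

We can now prove the pointwise theorem.

**Theorem 3.4.** *Let $\omega=(w,w^*)\in Z$, and assume one of the following:*

- (H1) *$S$ and $T$ are of type* (D);
- (H2) *$w\in\operatorname{int}_{L_0}p_1\Delta$, and the pair is jointly* (NI) *at $(w,v^*)$ for all $v^*$ near $w^*$.*

*Then the following statements are equivalent:*

(a) $\omega\in\Sigma_b$;

(b) *there is $\zeta\in Z^*$ such that $H^*(\omega,\zeta)\le[\omega,\zeta]$ for all $h\in\mathcal H_S$ and $k\in\mathcal H_T$;*

(c) *there are $\zeta\in Z^*$, $h\in\mathcal H_S$ and $k\in\mathcal H_T$ such that $H^*(\omega,\zeta)\le[\omega,\zeta]$;*

(d) *$\omega\in\operatorname{cl}\operatorname{conv}\Sigma$ and $\ell(\omega)<+\infty$.*

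*They hold whenever* (1) *holds for some $h,k$.*

*Under* (H2), *the sequences in* (a) *can be chosen with $x_n+y_n=w$. Under* (H1), *the statements are also equivalent to $\omega\in\widetilde\Sigma$, and when they hold,*
$$\ell(\omega)=\min\{\|(x^{**},y^*)\|:(x^{**},w^*+y^*)\in\mathcal G(\widetilde S),\ (w-x^{**},y^*)\in\mathcal G(\widetilde T)\}.\tag{9}$$

**Proof.** (a)$\Rightarrow$(b). Let $(\omega_n,\zeta_n)$ be as in the definition of $\Sigma_b$, and let $\zeta\in Z^*$ be a weak$^*$ cluster point of $(\zeta_n)$. For all $(\omega',\zeta')\in Z\times Z$ and all $h,k$,
$$[\omega',\zeta_n]+[\omega_n,\zeta']-[\omega_n,\zeta_n]\le\Phi(\omega',\zeta')\le H(\omega',\zeta').$$
Passing to the limit gives $H^*(\omega,\zeta)\le[\omega,\zeta]$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(d). By (4), $e(\omega,\zeta)\le0$. Hence $[\omega-\omega',\zeta']\le[\omega-\omega',\zeta]$ on $M$, and $\ell(\omega)\le\|\zeta\|$. Lemma 2.5(c) gives $\omega\in\operatorname{cl}\operatorname{conv}\Sigma$.

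(d)$\Rightarrow$(a). Note that $\omega\in\operatorname{cl}\Delta$. Under (H1), apply Lemma 3.3.

Under (H2), choose $c,r$ satisfying (7). Let $0<\rho<r/2$ be so small that the pair is jointly (NI) on $\{w\}\times(w^*+2\rho B_{X^*})$. Lemma 3.1, with $x_0=0$, gives $u^*\in\rho B_{X^*}$ and $(x_1,y_1^*)\in Z$ with
$$e((w,w^*+u^*),(x_1,y_1^*))\le\rho,\qquad\rho\|x_1\|+\langle x_1,u^*\rangle\le\rho.$$
Lemma 3.2, with radius $\rho/2$, gives $((w,v^*),(x,y^*))\in M$ such that $\|v^*-w^*-u^*\|\le\rho/2$ and $\|x-x_1\|\le24$. Therefore
$$\rho\|x\|+\langle x,u^*\rangle\le49\rho.$$
On the other hand, (7) yields
$$-\langle x,u^*\rangle\le\langle x,w^*-v^*\rangle+\tfrac\rho2\|x\|\le\tfrac32c\rho+\tfrac\rho2\|x\|.$$
It follows that $\|x\|\le98+3c$. By (6), after reduction $y^*$ is also bounded independently of small $\rho$. Letting $\rho\downarrow0$ proves (a), with first component equal to $w$.

Suppose that (1) holds. Apply Theorem 2.3 to $H$ and to the function equal to $-[\omega,\zeta']$ on $\{\omega\}\times Z$ and to $+\infty$ elsewhere. The sum of these two functions is nonnegative, and we obtain (c).

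Finally, assume (H1). Since $e_S,e_T\ge0$, the set over which the minimum in (9) is taken is $\{\zeta\in Z^*:e(\omega,\zeta)\le0\}$. It is nonempty exactly when $\omega\in\widetilde\Sigma$. We showed above that (c) produces an element of this set, and that any element $\zeta$ yields (d) and $\ell(\omega)\le\|\zeta\|$. A weak$^*$ cluster point of the sequence in Lemma 3.3 belongs to the set and has norm at most $\ell(\omega)$. This proves (9). $\square$

**Remark 3.5.** Translating the graphs reduces the theorem to $\omega=0$. Then, for $\zeta=(x^{**},x^*)$, the inequality in (b) and (c) reads
$$h^*(x^{**},x^*)+k^*(-x^{**},x^*)\le0.$$
This is the Fenchel functional condition of [18]. The condition $\ell(0)<+\infty$ says that
$$\langle x,x^*\rangle+\langle y,y^*\rangle\ge-c\,\|(x+y,x^*-y^*)\|$$
for some $c$ and all $(x,x^*)\in\mathcal G(S)$, $(y,y^*)\in\mathcal G(T)$ for which the norm on the right is small. Thus it is [18, condition (4)] restricted to the graphs and to small denominators. Under (H2) alone, we do not claim that (a) implies $\omega\in\widetilde\Sigma$.

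The next lemma shows that the qualification condition is necessary for approximate solvability on an open set.

**Lemma 3.6.** *Let $A\supseteq\Delta_{h,k}$ be a closed affine subspace of $Z$, and let $U$ be a nonempty relatively open subset of $A$. If $\Sigma_b\cap U$ is residual in $U$, then $U\subseteq\Delta_{h,k}$.*

**Proof.** Form the sets $Q_n$ of Lemma 2.4 for $H$. Since $H=[\cdot,\cdot]$ on $M$, we have $\Sigma_b\subseteq\bigcup_n\operatorname{cl}Q_n$. By Baire's theorem, every nonempty open subset of $U$ meets some $\operatorname{int}_A\operatorname{cl}Q_n=\operatorname{int}_AQ_n$. So the convex set $\Delta_{h,k}$ has nonempty interior in $A$, and $U\subseteq\operatorname{int}_A\operatorname{cl}\Delta_{h,k}=\operatorname{int}_A\Delta_{h,k}$. $\square$

The following consequence is a nonreflexive counterpart of the results of [27, 29].

**Corollary 3.7.** *Let $S,T$ be of type* (D), *and let $A$ be the closed affine hull of $\Sigma$. For all $h\in\mathcal H_S$ and $k\in\mathcal H_T$,*
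$$\operatorname{cl}\Sigma=\operatorname{cl}\widetilde\Sigma=\operatorname{cl}\Delta_{h,k},\qquad\operatorname{int}_A\widetilde\Sigma=\operatorname{int}_A\Delta_{h,k}.$$
*Condition* (1) *holds if and only if $\omega\in\operatorname{int}_A\widetilde\Sigma$. In particular, $\widetilde\Sigma=Z$ if and only if* (2) *holds.*

**Proof.** Lemma 3.3 gives $\operatorname{cl}\Delta\subseteq\operatorname{cl}\Sigma$, and Theorem 3.4 gives $\widetilde\Sigma=\Sigma_b$. The closures therefore agree, and $A$ is the closed affine hull of $\Delta_{h,k}$. By Lemma 2.4, condition (1) means that $\omega\in\operatorname{int}_A\Delta_{h,k}$. This interior is contained in $\widetilde\Sigma$ by Theorem 3.4. Conversely, $\operatorname{int}_A\widetilde\Sigma\subseteq\Delta_{h,k}$ by Lemma 3.6. $\square$

We return to arbitrary maximal monotone operators. In the next lemma, the cases of interest are $E=L$ and $E=\{w\}\times X^*$.

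**Lemma 3.8.** *Let $E=E_0\times X^*$, where $E_0$ is a closed affine subspace of $L_0$. Let $U$ be relatively open in $E$, with $U\subseteq\operatorname{int}_L\Delta$. The following statements are equivalent:*

(a) *the pair is jointly* (NI) *on $U$;*

(b) $U\subseteq\operatorname{cl}\Sigma$;

(c) *for every $(w,w^*)\in U$ there are bounded sequences $(x_n,x_n^*)\in\mathcal G(S)$ and $(y_n,y_n^*)\in\mathcal G(T)$ with $x_n+y_n=w$ and $\|x_n^*-y_n^*-w^*\|\to0$.*

**Proof.** Assume (a), and let $\omega\in U$. Then (H2) holds. Lemma 2.5(c) gives $\omega\in\operatorname{cl}\operatorname{conv}\Sigma$, and Lemma 2.6(b) gives $\ell(\omega)<+\infty$. Theorem 3.4 now yields (c), which implies (b).

If (b) holds, Lemma 2.6(b) and reduction show that $U\subseteq\Sigma_b$. Then (a) follows from Lemma 2.5(e). $\square$

**Theorem 3.9.** *Let $S,T$ be maximal monotone, and let $U$ be a nonempty relatively open subset of $L$. The following statements are equivalent:*

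(a) *$U\subseteq\operatorname{dom}\varphi_S-\varrho_1(\operatorname{dom}\varphi_T)$, and the pair is jointly* (NI) *on $U$;*

(b) *statement* (c) *of Lemma 3.8 holds;*

(c) $U\subseteq\Sigma_b$;

(d) *$\Sigma_b\cap U$ is residual in $U$.*

*In particular, $\Sigma_b=X\times X^*$ if and only if* (2) *and* (3) *hold.*

**Proof.** Lemma 3.8 gives (a)$\Rightarrow$(b), and the implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate. Under (d), Lemma 3.6 gives $U\subseteq\Delta$. Also $U\subseteq\operatorname{cl}\Sigma$, so Lemma 3.8 gives (a). For the last assertion, each of the equalities $\Sigma_b=Z$ and $\Delta=Z$ forces $L=Z$. $\square$

**Remark 3.10.** (a) Conditions (2) and (3) can hold when neither operator is of type (D). Let $K:\ell^1\to\ell^\infty$ be Gossez's bounded skew operator, which is not of type (D) [9]. The automorphism $(x,x^*)\mapsto(x,x^*-Kx)$ of $Z$ preserves $\pi$, so $J-K$ is maximal monotone.

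The pair $(0,J)$ is of type (D) and satisfies (2), so it has $\Sigma_b=Z$. Passing to $(K,J-K)$ transforms $\Sigma_b$ by $(w,w^*)\mapsto(w,w^*+Kw)$. Hence this pair also has $\Sigma_b=Z$, and by symmetry so does $(J-K,K)$. On $\ell^1\times\ell^1$, the operators
$$S=K\times(J-K),\qquad T=(J-K)\times K$$
therefore satisfy (2) and (3). Neither is of type (NI), because each has $K$ as a factor.

(b) Condition (3) holds for every $S$ if $D(T)$ lies in a reflexive subspace $X_0$. Indeed, maximality makes $\mathcal G(T)$ invariant under $\{0\}\times X_0^\perp$. So $e_T(y^{**},y^*)<+\infty$ forces $y^{**}\in X_0^{\perp\perp}=X_0$, and then $x^{**}\in X$ as well.

(c) Condition (3) does not follow from (2). For $T=J$, condition (2) always holds, and
$$0\le e_J(y^{**},y^*)\le\tfrac12\|y^{**}\|^2+\tfrac12\|y^*\|^2-\langle y^{**},y^*\rangle.$$
The infimum over $y^*$ is zero. For this particular $T$, condition (3) thus says exactly that $S$ is of type (D).

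## 4. Solutions in the original space

A closed convex set has the *Radon–Nikodým property* (RNP) if each of its nonempty closed bounded convex subsets is dentable, that is, has slices of arbitrarily small diameter. A minimum is *strong* if every minimizing sequence converges to the minimizer. We need two classical facts.

**Theorem 4.1.**

(a) (Stegall [22]; [15, Theorem 5.15]) *Let $C\subseteq X$ be nonempty, closed, bounded and convex, with the RNP. Let $f:C\to\mathbb R$ be lower semicontinuous and bounded below. Then $f-u^*$ attains a strong minimum on $C$ for some $u^*\in X^*$ of arbitrarily small norm.*

(b) (Bourgain, Stegall; see [5], in particular Theorem 3.5.5) *A closed convex set without the RNP contains a nonempty separable closed bounded convex set that is not dentable. The functionals attaining their supremum on such a set form a meagre subset of $X^*$.*

A subset $P$ of a metric space is *porous*, with constant $\lambda\in(0,1)$, if for all $\omega\in P$ and $0<r\le\lambda$ the open ball $B(\omega,r)$ contains an open ball of radius $\lambda r$ disjoint from $P$. A countable union of porous sets is *$\sigma$-porous*, and every such set is meagre. The following localization principle is standard (see [28]); we prove it for this definition.

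**Lemma 4.2.** *If the sets $V_i$ are open and every $P\cap V_i$ is $\sigma$-porous, then $P\cap\bigcup_iV_i$ is $\sigma$-porous.*

**Proof.** Well-order the indices, and put
$$V_{i,n}=\{\omega:B(\omega,1/n)\subseteq V_i\}\setminus\bigcup_{i'<i}V_{i'}.$$
These sets cover $\bigcup_iV_i$. For fixed $n$, their mutual distances are at least $1/n$. Write $P\cap V_i=\bigcup_{j\in\mathbb N}P_{i,j}$ with each $P_{i,j}$ porous. Fix $j,m,n$, and take the union of $P_{i,j}\cap V_{i,n}$ over those $i$ for which $P_{i,j}$ is porous with constant $1/m$. This union is porous with constant $\min\{1/m,1/n\}$. There are countably many such unions, and they cover $P\cap\bigcup_iV_i$. $\square$

**Theorem 4.3.** *Let $E$ and $U$ be as in Lemma 3.8, and let the pair be jointly* (NI) *on $U$. Suppose that $\operatorname{cl}\operatorname{conv}D(S)$ has the RNP. Then, for all $\omega\in U$ outside a $\sigma$-porous subset of $E$, there is $(x,y^*)\in Z$ with $(\omega,(x,y^*))\in M$. In particular, $\omega\in\mathcal G(S)+\mathcal G(-T)$. Moreover:*

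(a) *$x_n\to x$ in norm whenever $(\omega_n,(x_n,y_n^*))\in M$ and $\omega_n\to\omega$;*

(b) *$x^{**}=x$ whenever $e(\omega,(x^{**},z^*))\le0$ for some $z^*\in X^*$.*

Statement (b) applies, in particular, to every decomposition of $\omega$ in $\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$.

**Proof.** For $\omega\in U$ and $\varepsilon>0$, let $N_\varepsilon(\omega)$ be the set of $x\in X$ such that $(\omega',(x,y^*))\in M$ for some $y^*$ and some $\omega'$ with $\|\omega'-\omega\|<\varepsilon$. It is nonempty by Lemma 3.8. We show that $\operatorname{diam}N_\varepsilon(\omega)\to0$ as $\varepsilon\downarrow0$, for all $\omega$ outside a $\sigma$-porous set.

By Lemmas 4.2 and 2.6(b), we may shrink $U$. So we assume that there are $r_0,R>0$ such that $|\zeta'|\le R$ whenever $(\omega',\zeta')\in M$ and $d(\omega',U)<r_0$. We consider only $\varepsilon\le r_0$. Then
$$N_\varepsilon(\omega)\subseteq C:=RB_X\cap\operatorname{cl}\operatorname{conv}D(S).$$

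Let $N(\omega)$ be the intersection over $\varepsilon$ of the weak$^*$ closures of $N_\varepsilon(\omega)$ in $X^{**}$. It is nonempty and weak$^*$ compact. For every weak$^*$ compact $K\subseteq X^{**}$,
$$\{\omega\in U:N(\omega)\cap K=\emptyset\}\quad\text{is open in }U.\tag{10}$$
Indeed, at such a point the weak$^*$ closure of some $N_\varepsilon(\omega)$ misses $K$, and $N_{\varepsilon/2}(\omega_1)\subseteq N_\varepsilon(\omega)$ for $\omega_1$ near $\omega$.

*Step 1: a family of porous sets.* Let $K\subseteq X^{**}$ be nonempty, convex and weak$^*$ compact, and let $\theta>0$. Let $P(K,\theta)$ consist of those $\omega\in U$ for which $N(\omega)$ meets $K$ and every $N_\varepsilon(\omega)$ contains a point at distance greater than $\theta$ from $K$. We claim that $P(K,\theta)$ is porous in $E$, with constant
$$\lambda=\min\{1/2,\ r_0,\ \theta/(24R)\}.$$

Take $\omega\in P(K,\theta)$ and $0<r\le\lambda$. Choose $(\omega',(x,y^*))\in M$ with $\|\omega'-\omega\|<\lambda r$ and $d(x,K)>\theta$. Separating $x$ from $K+\theta B_{X^{**}}$ gives a unit vector $u^*\in X^*$ with
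$$\langle x,u^*\rangle\ge\max_{z\in K}\langle z,u^*\rangle+\theta.$$
The open ball of $E$ with centre $\omega+(0,\frac r2u^*)$ and radius $\lambda r$ lies in $B(\omega,r)$. Let $\omega_1\in U$ belong to this ball, and let $(\omega'',(x'',z^*))\in M$ with $\|\omega''-\omega_1\|<\lambda r$. Then
$$\omega''-\omega'=(0,\tfrac r2u^*)+\eta,\qquad\eta\in Y\times X^*,\quad\|\eta\|<3\lambda r.$$
Inequality (5) gives $0\le\frac r2\langle x''-x,u^*\rangle+6R\lambda r$. Hence
$$\langle x'',u^*\rangle\ge\max_{z\in K}\langle z,u^*\rangle+\theta/2.$$
This inequality passes to $N(\omega_1)$, which therefore misses $K$. So $\omega_1\notin P(K,\theta)$, and the claim follows.

*Step 2: the exceptional set.* Fix $\delta>0$, and let
$$P_\delta=\{\omega\in U:\operatorname{diam}N_\varepsilon(\omega)>\delta\text{ for all }\varepsilon\}.$$
Suppose that $P_\delta$ is not $\sigma$-porous. Remove from it all open sets in which its trace is $\sigma$-porous. By Lemma 4.2, the remainder $W$ is nonempty, and no nonempty relatively open subset of $W$ is $\sigma$-porous.

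Consider the convex weak$^*$ compact subsets of $RB_{X^{**}}$ that meet $N(\omega)$ for every $\omega\in W$. By compactness and Zorn's lemma, there is a minimal one, $K$. By Theorem 4.1(a), there is $u^*\in B_{X^*}$ such that
$$f(x)=d(x,K)-\langle x,u^*\rangle$$
attains a strong minimum on $C$. Put $m=\max_{z\in K}\langle z,u^*\rangle$. Since $\|u^*\|\le1$, we have $f\ge-m$.

For $\theta>0$, set
$$K^-=\{z\in K:\langle z,u^*\rangle\le m-\theta\},\qquad K^+=\{z\in K:\langle z,u^*\rangle\ge m-\theta\}.$$
Since $K^-\ne K$, minimality shows that $W'=\{\omega\in W:N(\omega)\cap K^-=\emptyset\}$ is nonempty. By (10), it is relatively open in $W$. Step 1 therefore provides a point $\omega\in W'\setminus P(K^+,\theta)$.

The set $N(\omega)$ meets $K^+$, so for some $\varepsilon$ all points of $N_\varepsilon(\omega)$ are within $\theta$ of $K^+$. Thus $f\le-m+3\theta$ on $N_\varepsilon(\omega)$, a subset of $C$ of diameter greater than $\delta$. As $\theta$ is arbitrary, this contradicts the strong minimum. Hence every $P_\delta$ is $\sigma$-porous.

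*Step 3: the solution.* Let $\omega\in U\setminus\bigcup_jP_{1/j}$. The closures of the sets $N_\varepsilon(\omega)$ shrink to a point $x\in X$, which proves (a). Since $\omega\in\Sigma_b$, Lemma 2.5(b) gives $y^*$ with $(\omega,(x,y^*))\in M$.

For (b), let $\zeta=(x^{**},z^*)$ satisfy $e(\omega,\zeta)\le0$, and fix $u^*\in X^*$. For small $t>0$, the point $\omega+(0,tu^*)$ lies in $U$. Choose $(\omega_t,\zeta_t)\in M$ with $\omega_t$ within $t^2$ of that point and with $\zeta_t=(x_t,y_t^*)$ reduced. Then
$$0\le[\omega_t-\omega,\zeta_t-\zeta]\le t\langle x_t-x^{**},u^*\rangle+t^2(R+\|\zeta\|).$$
Divide by $t$ and use (a) to get $\langle x-x^{**},u^*\rangle\ge0$. Since $u^*$ is arbitrary, $x^{**}=x$. $\square$

**Corollary 4.4.** *Suppose that $\operatorname{cl}\operatorname{conv}D(S)$ or $\operatorname{cl}\operatorname{conv}D(T)$ has the RNP, as is the case when $X$ does. Then the statements of Theorem 3.9 are also equivalent to each of the following:*

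(e) *$U\setminus\Sigma$ is $\sigma$-porous in $L$;*

(f) *$\Sigma\cap U$ is residual in $U$.*

*In particular, $\mathcal G(S)+\mathcal G(-T)$ has $\sigma$-porous complement in $X\times X^*$ if and only if* (2) *and* (3) *hold.*

**Proof.** Exchanging $S$ and $T$ only replaces $(w,w^*)$ by $(w,-w^*)$. Hence Theorem 4.3 gives (a)$\Rightarrow$(e). Clearly (e)$\Rightarrow$(f)$\Rightarrow$(d). Either side of the final equivalence forces $L=Z$. $\square$

**Corollary 4.5.** *A nonempty closed convex set $C\subseteq X$ has the RNP if and only if $\mathcal G(S)+\mathcal G(-T)$ is residual in $X\times X^*$ for all maximal monotone $S,T$ of type* (D) *that satisfy* (2) *and $D(S)\subseteq C$.*

**Proof.** One direction is Corollary 4.4. If $C$ lacks the RNP, take $C_1\subseteq C$ as in Theorem 4.1(b). Let $S$ be the normal cone operator of $C_1$, and let $T=0$. Both are subdifferentials, hence of type (D) [8]. Moreover,
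$$\operatorname{dom}\varphi_S\supseteq C_1\times X^*,\qquad\operatorname{dom}\varphi_T=X\times\{0\},$$
so (2) holds. But $\Sigma=X\times R(S)$ is meagre. $\square$

**Remark 4.6.** In Corollary 4.4, the space $L$ cannot be replaced by the closed affine hull $A$ of $\Sigma$, even for operators of type (D) on $\ell^1$. Let $Q:\ell^1\to c_0$ be a bounded linear surjection. Let $f$ be the indicator function of $Q^{-1}(B_{c_0})$, and take $S=\partial f$ and $T=0$.

Since $\operatorname{dom}f^*=Q^*(\ell^1)$, condition (1) holds at every point of $A=\ell^1\times Q^*(\ell^1)$, with $h(x,x^*)=f(x)+f^*(x^*)$ and $k=\varphi_T$. The norm-attaining functionals on $c_0$ form the space $c_{00}$ of finitely supported sequences. Hence $\Sigma=\ell^1\times Q^*(c_{00})$, which is meagre in $A$.

## 5. The range of the sum

We finish with the form of the results that corresponds to [18, Corollary 4.3 and Theorem 4.6]. Write $\varrho_2(y,y^*)=(y,-y^*)$. Translates of $S$ and $T$ are covered by applying the statement to them.

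**Corollary 5.1.** *Let $S,T$ be maximal monotone. Suppose that, for every $w^*\in X^*$,*
$$\bigcup_{\lambda>0}\lambda[\operatorname{dom}\varphi_S-\varrho_2(\operatorname{dom}\varphi_T)-(0,w^*)]\quad\text{is a closed subspace of }X\times X^*.$$
*Then the following statements are equivalent:*

(a) *$R(S+T)$ is dense in $X^*$;*

(b) *$e_S(x^{**},x^*)+e_T(x^{**},y^*)\ge0$ for all $x^{**}\in X^{**}$ and $x^*,y^*\in X^*$.*

*If $\operatorname{cl}\operatorname{conv}D(S)$ or $\operatorname{cl}\operatorname{conv}D(T)$ has the RNP, they are also equivalent to:*

(c) *$X^*\setminus R(S+T)$ is $\sigma$-porous.*

**Proof.** Consider the pair $(S,T')$, where $\mathcal G(T')=-\mathcal G(T)$, and put $E=\{0\}\times X^*$. For this pair,
$$\Delta=\operatorname{dom}\varphi_S-\varrho_2(\operatorname{dom}\varphi_T),\qquad\Sigma\cap E=\{0\}\times R(S+T).$$
Statement (b) says that the pair is jointly (NI) on $E$.

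By hypothesis, the affine hull of $\Delta$ is closed and contains $E$. It is therefore the product of a closed subspace of $X$ with $X^*$. Since $\Sigma\subseteq\Delta\subseteq L$, it equals $L$. Lemma 2.4 then gives $E\subseteq\operatorname{int}_L\Delta$.

Lemma 3.8, with $U=E$, proves (a)$\Leftrightarrow$(b). Theorem 4.3, with $S$ and $T$ exchanged if necessary, proves (b)$\Rightarrow$(c). Finally, (c) implies (a). $\square$

In particular, let $X$ have the RNP, let $S,T$ be of type (D), and let $\varphi_T$ be finite-valued, as it is for $T=J$. Then $w^*\in S(x)+T(x)$ has a solution $x\in X$ for every $w^*$ outside a $\sigma$-porous subset of $X^*$.
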